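\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\sdim}{\dim_\sigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\otp}{\operatorname{otp}}
\newcommand{\Col}{\operatorname{Col}}
\setlist[enumerate]{leftmargin=*,itemsep=6pt,topsep=6pt}

\title{An Ordinal Dimension for Consistent Inductive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}
\begin{abstract}
If a fixed, unknown hypothesis can be predicted with finitely many errors,
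how difficult can the task be? \citet{lu2026} showed that this property of a
class, called consistency, is equivalent to the existence of a certain order
on finite samples. We replace the order by a complexity measure. The
\emph{$\sigma$-dimension} follows the recursion for the ordinal Littlestone
dimension, but allows countable unions at limit stages. On every domain it
equals the optimal ordinal mistake bound against a fixed target, whenever
that bound is countable. On at most $\aleph_1$ inputs it has a gap: it is at
most $\omega^2$ for consistent classes and $\infty$ for all others. On an
arbitrary domain, the same test decides consistency after the domain is
collapsed to size $\aleph_1$, and every inconsistent class has an obstruction
in the form of a splitting ideal. Both $\omega^2$ and $\aleph_1$ are optimal.
The learners induced by orders cannot attain these bounds: on a class of
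dimension $\omega$, each of them needs an uncountable bound.
\end{abstract}

\section{Introduction}
An inductive method may be certain to stop making errors although nobody can
say how many it will make. The simplest model of this situation is sequential
prediction. Nature fixes a hypothesis from a known class and labels an
arbitrary stream of inputs with it. The class is \emph{consistent} if some
learner errs only finitely often on each such stream. The definition contains
no quantitative information. We ask how much quantitative information it
implies, and whether that information can be read off the class.

For stronger notions of success the answer is a dimension. The best uniform
mistake bound is the Littlestone dimension \citep{littlestone1988}. A finite
bound for each target is possible exactly for countable unions of classes of
finite Littlestone dimension \citep{lu2024}. If Nature may change the
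hypothesis as the stream grows, the relevant quantity is the ordinal
Littlestone dimension \citep{bousquet2021}. For consistency itself,
\citet[Theorem~2.1]{lu2026} proved a characterization of another kind. A class
is consistent if and only if its finite realizable samples can be linearly
ordered so that conflicting samples have different least subsamples and the
samples of each target are well-ordered. As that paper notes, the theorem
supplies no complexity measure. It also leaves open what an obstruction to
consistency looks like.

Our main result supplies both. We define an ordinal dimension by a recursion
on subclasses that mentions neither learners nor orders. On every domain, it
determines the optimal ordinal mistake bound throughout the countable
ordinals. The theorems of \citet{littlestone1988} and \citet{lu2024} are the
finite stages and the first limit stage of this statement. On a domain of size
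at most $\aleph_1$, consistency is equivalent to the dimension being at most
$\omega^2$.\footnote{Under the continuum hypothesis, which \citet{lu2024}
assumes, this covers every class on $\mathbb R^d$, with no measurability
assumption.} The order theorem bounds mistakes on such a domain only by some
ordinal below $\omega_2$. This loss cannot be repaired by a better choice of
order: for thresholds on $\omega_1$ the optimal bound is $\omega$, while every
learner induced by an order needs at least $\omega_1$
(Proposition~\ref{prop:traces}).

The proof has two main steps. The first combines countably many learners while
changing only the finite part of each ordinal bound. The second starts from an
arbitrary consistent learner on $\omega_1$ and assigns to each target a unique
approximation on each of a closed unbounded set of initial segments. Every
target turns out to have finitely many distinct approximations, and passing
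from one to a later one costs $\omega$ in dimension.

On larger domains we still obtain a characterization in ZFC, in two forms. One
evaluates the dimension after a countably closed collapse of the domain. The
other is an obstruction that needs no forcing. The mistake bound $\omega^2$
itself does not extend to these domains, as Theorem~\ref{thm:sharp} shows.
Section~\ref{sec:discussion} examines these limits and identifies the earlier
ideas used in the proofs.

\section{Setup and characterization}\label{sec:setup}
The background theory is ZFC. Fix a nonempty set $X$ of inputs and a class
$H\subseteq2^X$, and put $E=X\times2$. We identify functions with their graphs,
so a hypothesis is a subset of $E$. A \emph{history} is an element of
$E^{<\omega}$, its \emph{trace} $\tr(\tau)$ is its set of entries, and it is an
\emph{$h$-history} if $\tr(\tau)\subseteq h$. We write $()$ for the empty
history and ${}^\frown$ for concatenation. Countable sets may be finite.
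Arithmetic on ordinals is ordinal arithmetic, and $\infty$ exceeds every
ordinal.

\paragraph{Consistency.}
A learner is any function $A:E^{<\omega}\times X\to2$. Its predictor after
$\tau$ is $f_\tau=A(\tau,\cdot)$, and it \emph{errs} on $(x,b)$ after $\tau$ if
$f_\tau(x)\ne b$. The learner is \emph{consistent for $H$} if it errs finitely
often along every infinite sequence of examples taken from a single $h\in H$.
The class is \emph{consistent} if it has such a learner.

\paragraph{Ordinal mistake bounds.}
A \emph{counter} for a learner $A$ and a target $h$ is an ordinal-valued
function $c$ on $h$-histories such that, for all $h$-histories $\tau$ and all
$e\in h$,
\[
 c(\tau^\frown e)\le c(\tau),\qquad
 \text{with strict inequality if $A$ errs on $e$ after $\tau$.}
\]
Let $\rho_A(h)$ be the least initial value $c(())$ of a counter, or $\infty$ if
there is no counter. For finite $n$, the inequality $\rho_A(h)\le n$ says
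exactly that $A$ never makes more than $n$ mistakes against $h$. The
\emph{optimal mistake bound} of $H$ is
\[
 M(H)=\min_A\,\sup_{h\in H}\rho_A(h).
\]
By Lemma~\ref{lem:counter} below, $H$ is consistent if and only if
$M(H)<\infty$.

\paragraph{The dimension.}
For a family $B$ of subsets of $E$ and an example $e=(x,b)$, write
\[
 B_e=B_{x,b}=\{S\in B:e\in S\}.
\]
We call $B_{x,0}$ and $B_{x,1}$ the \emph{sides} of $B$ at $x$. Define families
$\cJ_\gamma$ of subclasses of $2^X$ by
\begin{align*}
 \cJ_0&=\{\varnothing\},\\
 \cJ_{\gamma+1}&=\{G:\text{for every $x\in X$, some side of $G$ at $x$
   is in }\cJ_\gamma\},\\
 \cJ_\lambda&=\Bigl\{\text{countable unions of members of }
   \textstyle\bigcup_{\gamma<\lambda}\cJ_\gamma\Bigr\}
   \qquad(\lambda>0\text{ a limit}).
\end{align*}
By induction, each $\cJ_\gamma$ is closed under subclasses, and hence the
families increase with $\gamma$. The \emph{$\sigma$-dimension} of $H$ is
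\[
 \sdim(H)=\min\{\gamma:H\in\cJ_{\gamma+1}\},
\]
or $\infty$ if there is no such $\gamma$. The members of $\cJ_1$ are the classes
with at most one element, so $\cJ_\omega$ contains every countable class. On
nonempty classes, finite values of $\sdim$ are those of the Littlestone
dimension.

\paragraph{Splitting ideals.}
Let $\Omega$ be a family of subsets of $E$. A \emph{splitting ideal} on $\Omega$
is a family $\cI$ of subsets of $\Omega$, closed under subsets and countable
unions, such that $\varnothing\in\cI$, $\Omega\notin\cI$, and for all
$B\subseteq\Omega$,
\begin{equation}\label{eq:split}
 B\notin\cI\quad\Longrightarrow\quad
 B_{x,0}\notin\cI\text{ and }B_{x,1}\notin\cI\text{ for some }x\in X.
\end{equation}
It is \emph{normal} if $\bigcup_{e\in E}B(e)_e\in\cI$ whenever $B(e)\in\cI$ for
all $e\in E$. We use two choices of $\Omega$: the class $H$ itself, and the
family $\Omega_H$ of \emph{countable samples}, that is, countable subsets of
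members of $H$.

\paragraph{Collapsing the domain.}
Let $\Col(\omega_1,X)$ be the forcing by countable partial functions from
$\omega_1$ to $X$. It is countably closed, meaning that decreasing
$\omega$-sequences of conditions have lower bounds, and it forces
$|X|\le\aleph_1$ \citep[Chapter~15]{jech2003}. In the extension, $H$ denotes the
same set of hypotheses. There are no new input sequences, but there may be new
decompositions of $H$ into countably many subclasses.

\subsection{Characterization of consistency}
The first part of the theorem identifies what the dimension measures. The other
two show that a fixed countable part of its range accounts for all consistent
classes.

\begin{theorem}[Dimension characterization]\label{thm:main}
Let $H\subseteq2^X$.
\begin{enumerate}
\item \textbf{Exact value.} We have $M(H)\le\sdim(H)$, with equality whenever
$M(H)$ is a countable ordinal.
\item \textbf{At most $\aleph_1$ inputs.} If $|X|\le\aleph_1$, then
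$M(H)=\sdim(H)$ and
\[
 H\text{ is consistent}
 \iff \sdim(H)\le\omega^2
 \iff H\text{ carries no splitting ideal}.
\]
When these hold, one learner $A$ has $\rho_A(h)<\omega^2$ for all $h\in H$.
\item \textbf{Arbitrary domains.} For every $X$,
\begin{align*}
 H\text{ is consistent}
 &\iff \Col(\omega_1,X)\text{ forces }\sdim(H)\le\omega^2\\
 &\iff \Omega_H\text{ carries no normal splitting ideal}.
\end{align*}
When these fail, $\Col(\omega_1,X)$ forces $\sdim(H)=\infty$.
\end{enumerate}
\end{theorem}

The ordinal $\omega^2$, the cardinal $\aleph_1$, and the countability
assumption in part~1 are all best possible.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item Every ordinal $\gamma\le\omega^2$ is the $\sigma$-dimension of a class on
$\aleph_1$ inputs.
\item Every domain with at least $\aleph_2$ inputs has a consistent class $H$
with $\sdim(H)\ge M(H)>\omega^2$.
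\item Some class $H$ on at most $2^{\aleph_1}$ inputs has $M(H)=\omega_1$ and
$\sdim(H)=\infty$. It is consistent and carries a splitting ideal.
\end{enumerate}
\end{theorem}

In particular, the statement that every consistent class on $\mathbb R$ has
$M(H)\le\omega^2$ is equivalent to the continuum hypothesis.

\section{Proof of the characterization}\label{sec:proof}
We begin with two facts about counters. The second is a form of the
locking-sequence argument of \citet{blum1975}.

\begin{lemma}[Counters]\label{lem:counter}
Let $A$ be a learner and $h\in2^X$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\rho_A(h)<\infty$ if and only if $A$ errs finitely often along every
infinite sequence of examples from $h$.
\item If $\rho_A(h)<\infty$ and $Y\subseteq X$, there is an $h$-history $\tau$
with inputs in $Y$ such that $f_\eta|_Y=h|_Y$ for every $h$-history $\eta$
that equals or extends $\tau$ and has inputs in $Y$.
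\end{enumerate}
\end{lemma}
\begin{proof}
(a) A counter can fall only finitely often along a sequence. For the converse,
define a relation on $h$-histories by letting $\eta\mathrel R\tau$ if $\eta$
extends $\tau$ and $A$ errs on one of the added examples. An infinite
$R$-descending chain would give a sequence with infinitely many mistakes, so
$R$ is well-founded. Let $c(\tau)=\sup\{c(\eta)+1:\eta\mathrel R\tau\}$. Every
$R$-predecessor of $\tau^\frown e$ is one of $\tau$, and
$\tau^\frown e\mathrel R\tau$ if $A$ errs on $e$ after $\tau$. Thus $c$ is a
counter.

(b) Fix a counter, and choose $\tau$ of least counter value among $h$-histories
with inputs in $Y$. Each $\eta$ as in the statement has the same value. If
$f_\eta(x)\ne h(x)$ for some $x\in Y$, appending $(x,h(x))$ would lower it.
\end{proof}

\subsection{The dimension is the mistake bound}
Let $\cL_\gamma$ consist of the classes $G\subseteq2^X$ for which some learner
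$A$ has $\rho_A(h)<\gamma$ for all $h\in G$. Then $M(H)$ is the least $\gamma$
with $H\in\cL_{\gamma+1}$. We show that these families obey the recursion that
defines $\cJ_\gamma$. The main point is the limit clause.

\begin{lemma}[Countable unions]\label{lem:union}
For every limit ordinal $\lambda>0$, the family $\cL_\lambda$ is closed under
countable unions.
\end{lemma}
\begin{proof}
Let $A_n$ witness $G_n\in\cL_\lambda$ for $n<\omega$. Let $s(t)$ be the exponent
of $2$ in $t+1$. The value $n$ occurs once among any $2^{n+1}$ consecutive
terms of $s$.

The combined learner $A$ keeps the number $t$ of its mistakes and a private
history $\tau_n$ for each $n$, initially empty. On input $x$ it predicts
$A_{s(t)}(\tau_{s(t)},x)$. After a correct prediction it changes nothing. After
a mistake it appends the example to $\tau_{s(t)}$ and then increases $t$ by one.

Fix $h\in G_n$ and a counter $c$ for $A_n$ and $h$ with $c(())<\lambda$. Put
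$N=2^{n+1}$, and let $w(t)<N$ be the least $w\ge0$ with $s(t+w)=n$. We claim that
\begin{equation}\label{eq:potential}
 N\cdot c(\tau_n)+w(t)
\end{equation}
is a counter for $A$ and $h$. A correct prediction leaves it unchanged. A mistake
with $s(t)\ne n$ leaves $\tau_n$ unchanged and lowers $w(t)$. A mistake with
$s(t)=n$ is a mistake of $A_n$ after $\tau_n$, so it lowers $c(\tau_n)$ from some
$\xi$ to some $\xi'<\xi$. The new value of \eqref{eq:potential} is then less than
$N\cdot\xi'+N\le N\cdot\xi$. This proves the claim.

For finite $k$ we have $N\cdot(\omega\cdot\beta+k)=\omega\cdot\beta+Nk$. The
initial value of \eqref{eq:potential} is therefore less than
$c(())+\omega\le\lambda$.
\end{proof}

\begin{proposition}[Comparison of the hierarchies]\label{prop:exact}
For every ordinal $\gamma$ we have $\cJ_\gamma\subseteq\cL_\gamma$, with equality
if $\gamma$ is countable.
\end{proposition}
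\begin{proof}
We first show that, for every $\gamma$,
\begin{equation}\label{eq:successor}
 G\in\cL_{\gamma+1}\iff
 \text{for every $x$, some side of $G$ at $x$ is in $\cL_\gamma$}.
\end{equation}
Let $A$ witness $G\in\cL_{\gamma+1}$, fix $x$, and put $b=1-A((),x)$. Consider
the learner that runs $A$ with $(x,b)$ prefixed to its history. For
$h\in G_{x,b}$, this first example lowers any counter for $A$ and $h$. The new
learner therefore witnesses $G_{x,b}\in\cL_\gamma$.

Conversely, for each $x$ let $A_x$ witness $G_{x,b_x}\in\cL_\gamma$. Predict
$1-b_x$ on each input $x$ until the first mistake. If that mistake occurs at $x$,
the target is in $G_{x,b_x}$; run $A_x$ on the remaining rounds. Use the counter
value $\gamma$ before the first mistake, and afterwards a counter for $A_x$
starting below $\gamma$. This proves \eqref{eq:successor}.

Now use induction on $\gamma$. We have $\cL_0=\{\varnothing\}$, and
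\eqref{eq:successor} handles successors. At a limit $\lambda$,
Lemma~\ref{lem:union} gives $\cJ_\lambda\subseteq\cL_\lambda$. If $\lambda$ is
countable and $A$ witnesses $G\in\cL_\lambda$, then
\[
 G=\bigcup_{\gamma<\lambda}\{h\in G:\rho_A(h)<\gamma\}.
\]
This union is countable, and its term of index $\gamma$ lies in
$\cL_\gamma=\cJ_\gamma$. Hence $G\in\cJ_\lambda$.
\end{proof}

Part~1 of Theorem~\ref{thm:main} follows. In particular, on any domain, a class
with $\sdim(H)<\infty$ is consistent. The remaining value of the dimension has
the following description.

\begin{lemma}[Duality]\label{lem:duality}
$\sdim(H)=\infty$ if and only if $H$ carries a splitting ideal.
\end{lemma}
\begin{proof}
A splitting ideal on $H$ contains every subclass of $H$ that lies in some
$\cJ_\gamma$. This follows by induction, using \eqref{eq:split} at successors and
countable unions at limits. Since the ideal omits $H$, we get $\sdim(H)=\infty$.

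Conversely, let $\sdim(H)=\infty$ and $\cI=\{G\subseteq H:\sdim(G)<\infty\}$. This
family is closed under subclasses. Countably many of its members lie in one
$\cJ_\gamma$, so their union lies in $\cJ_{\gamma+\omega}$. If $G\subseteq H$ has
a side in $\cI$ at every $x$, these sides also lie in one $\cJ_\gamma$, because
$X$ is a set. Then $G\in\cJ_{\gamma+1}$, which proves \eqref{eq:split}.
\end{proof}

\subsection{Consistency bounds the dimension}\label{sec:gap}
A given consistent learner may need uncountable counters, in which case
Proposition~\ref{prop:exact} says nothing about the dimension. The next proof
uses only the predictors of the given learner and reorganizes them.

\begin{proposition}[Gap]\label{prop:gap}
If $|X|\le\aleph_1$ and $H$ is consistent, then $H\in\cJ_{\omega^2}$.
\end{proposition}
\begin{proof}
Fix a consistent learner. By Lemma~\ref{lem:counter}(b) with $Y=X$, every
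$h\in H$ is one of its predictors $f_\tau$. If $X$ is countable, then $H$ is
countable and lies in $\cJ_\omega$. We may therefore assume $X=\omega_1$.

\medskip\noindent\textbf{Unique approximations.}
For $\delta\le\omega_1$, put
\[
 F_\delta=\{f_\tau:\tau\in(\delta\times2)^{<\omega}\}\subseteq2^{\omega_1}.
\]
These families increase, are continuous at limits, and are countable for
$\delta<\omega_1$. Let $C$ be the set of $\delta\le\omega_1$ such that distinct
members of $F_\delta$ have distinct restrictions to $\delta$. It contains
$\omega_1$, and it contains $0$ because $F_0=\{f_{()}\}$. By continuity it is
closed.

The set $C\cap\omega_1$ is also unbounded in $\omega_1$. Given
$\beta_0<\omega_1$, choose countable ordinals $\beta_{n+1}>\beta_n$ such that any
two distinct members of $F_{\beta_n}$ differ below $\beta_{n+1}$. Then
$\sup_n\beta_n\in C$. Thus $C$ has an increasing continuous enumeration
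$(\delta_i)_{i\le\omega_1}$, with $\delta_0=0$ and $\delta_{\omega_1}=\omega_1$.

Let $h\in H$ and $i\le\omega_1$. By Lemma~\ref{lem:counter}(b), some member of
$F_{\delta_i}$ agrees with $h$ on $\delta_i$. Since $\delta_i\in C$, it is unique;
call it $h^i$. Then $h^0=f_{()}$ and $h^{\omega_1}=h$. Moreover,
\begin{equation}\label{eq:constant}
 i\le l\le j\ \text{ and }\ h^j\in F_{\delta_i}
 \quad\Longrightarrow\quad h^l=h^j,
\end{equation}
because $h^j$ then belongs to $F_{\delta_l}$ and agrees with $h$ on $\delta_l$.

\medskip\noindent\textbf{Each target has finitely many approximations.}
Otherwise there are indices $i_0<i_1<\cdots$ for which the functions $h^{i_n}$
are distinct. Let $j=\sup_ni_n$. By continuity, $h^j\in F_{\delta_{i_n}}$ for some
$n$. Now \eqref{eq:constant} gives $h^{i_n}=h^j=h^{i_{n+1}}$, a contradiction. We
can thus define natural numbers
\[
 k_i(h)=\bigl|\{h^l:i\le l\le\omega_1\}\bigr|-1.
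\]
An abandoned approximation never returns: if $i<j\le l$ and $h^l=h^i$, then
$h^l\in F_{\delta_i}$, so \eqref{eq:constant} gives $h^j=h^i$. Consequently
\begin{equation}\label{eq:drop}
 i<j\ \text{ and }\ h^i\ne h^j\quad\Longrightarrow\quad k_j(h)<k_i(h).
\end{equation}

\medskip\noindent\textbf{Each change of approximation costs $\omega$.}
For $i<\omega_1$, $g\in F_{\delta_i}$ and $k<\omega$, let
\[
 H(i,g,k)=\{h\in H:h^i=g\text{ and }k_i(h)\le k\}.
\]
We prove by induction on $k$, for all $i$ and $g$ at once, that
\begin{equation}\label{eq:pieces}
 H(i,g,k)\in\cJ_{\omega\cdot k+1}.
\end{equation}
If $h\in H(i,g,0)$, then $h=h^{\omega_1}=h^i=g$. So $H(i,g,0)$ has at most one
element and lies in $\cJ_1$.

Assume \eqref{eq:pieces} for $k$, and let $G=H(i,g,k+1)$. Given $x<\omega_1$, put
$b=1-g(x)$ and choose $j$ with $i<j<\omega_1$ and $x<\delta_j$. Every
$h\in G_{x,b}$ satisfies $h^j(x)=h(x)\ne g(x)=h^i(x)$, so $k_j(h)\le k$ by
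\eqref{eq:drop}. Hence
\[
 G_{x,b}\subseteq\bigcup_{g'\in F_{\delta_j}}H(j,g',k).
\]
The union is countable, so $G_{x,b}\in\cJ_{\omega\cdot(k+1)}$. As $x$ was
arbitrary, $G\in\cJ_{\omega\cdot(k+1)+1}$, which completes the induction. Finally,
$H=\bigcup_{k<\omega}H(0,f_{()},k)\in\cJ_{\omega^2}$.
\end{proof}

We can now prove part~2 of Theorem~\ref{thm:main}. Let $|X|\le\aleph_1$. If $H$ is
consistent, then $H\in\cJ_{\omega^2}=\cL_{\omega^2}$. This gives the asserted
learner and $M(H)=\sdim(H)\le\omega^2$. If $H$ is inconsistent, then
$M(H)=\infty$, so $\sdim(H)=\infty$ by part~1. Lemma~\ref{lem:duality} gives the
equivalence with splitting ideals.

\subsection{Arbitrary domains}\label{sec:arbitrary}
The first equivalence in part~3 rests on a standard way of transferring
strategies from a countably closed extension to the ground model.

\begin{lemma}[Invariance]\label{lem:invariance}
Let $V[K]$ be an extension of $V$ by countably closed forcing. A class $H\in V$ is
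consistent in $V$ if and only if it is consistent in $V[K]$.
\end{lemma}
\begin{proof}
A counter in $V$ remains a counter in $V[K]$, so Lemma~\ref{lem:counter}(a) gives
the forward implication.

Suppose a condition $q$ forces that $\dot A$ is consistent for $H$. In $V$, define
a learner $A'$ and conditions $q_\tau$ by recursion on the length of $\tau$. Put
$q_{()}=q$. Given $q_\tau$ and $x$, choose $q'\le q_\tau$ deciding
$\dot A(\tau,x)$. Let $A'(\tau,x)$ be the decided value, and put
$q_{\tau^\frown(x,0)}=q_{\tau^\frown(x,1)}=q'$.

Consider in $V$ an infinite sequence of examples from some $h\in H$. The
conditions attached to its prefixes decrease, so they have a lower bound. This
bound extends $q$ and forces $\dot A$ to err in exactly the rounds in which $A'$
errs. There are therefore finitely many such rounds.
\end{proof}

Every extension by $\Col(\omega_1,X)$ satisfies $|X|\le\aleph_1$. By
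Lemma~\ref{lem:invariance} and part~2, the dimension there is at most $\omega^2$
if $H$ is consistent in $V$, and is $\infty$ otherwise.

For the second equivalence, call $B\subseteq\Omega_H$ \emph{coded} if one can
assign a countable set $\Phi(p)\subseteq2^X$ to every finite $p\subseteq E$ so that
\[
 \text{for each $S\in B$ there are a finite $p\subseteq S$ and $g\in\Phi(p)$
 with $S\subseteq g$.}
\]

\begin{lemma}[Finite codes]\label{lem:codes}
$H$ is consistent if and only if $\Omega_H$ is coded.
\end{lemma}
\begin{proof}
Given a consistent learner, put $\Phi(p)=\{f_\tau:\tr(\tau)=p\}$. For
$S\in\Omega_H$, apply Lemma~\ref{lem:counter}(b) with $Y$ the set of inputs of $S$.

Conversely, let $\Phi$ code $\Omega_H$, and enumerate each $\Phi(p)$. The learner
keeps a finite list of predictors. Before round $n$, for every set $p$ of examples
already seen, it appends the first $n$ members of $\Phi(p)$, or all of them if
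there are fewer. It follows the earliest entry that agrees with the history, and
predicts $0$ if there is none. The examples of an infinite run form some
$S\in\Omega_H$, so an entry containing $S$ is eventually listed. From then on,
each mistake permanently disqualifies one of the finitely many earlier entries.
\end{proof}

Suppose first that $H$ is inconsistent, and let $\cI$ be the family of coded sets.
It contains $\varnothing$, is closed under subsets and countable unions, and omits
$\Omega_H$ by Lemma~\ref{lem:codes}. If $\Phi_e$ codes $B(e)$ for each $e$, then
\[
 \Phi(p)=\bigcup\{\Phi_e(p'):e\in p,\ p'\subseteq p\}
\]
codes $\bigcup_eB(e)_e$. So $\cI$ is normal. To check \eqref{eq:split}, suppose $B$
has a coded side $B_{x,b_x}$ at each $x$. The union of these sides is coded by
normality. Every other member of $B$ is contained in the single function
$x\mapsto1-b_x$. Thus $B$ is coded, and $\cI$ is a normal splitting ideal.

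Suppose next that $H$ is consistent, with $\Omega_H$ coded by $\Phi$, and that
$\cI$ is a normal splitting ideal on $\Omega_H$. For $g\in2^X$, the set
$\{S\in\Omega_H:S\subseteq g\}$ has an empty side at every input, so it is in $\cI$
by \eqref{eq:split}. For each history $\tau$, define
\[
 B^0(\tau)=\bigcup_{g\in\Phi(\tr(\tau))}\{S\in\Omega_H:S\subseteq g\},
 \qquad
 B^{n+1}(\tau)=\bigcup_{e\in E}B^n(\tau^\frown e)_e.
\]
Closure under countable unions and normality put all these sets in $\cI$. If
$p\subseteq S\subseteq g\in\Phi(p)$ and $|p|=n$, then $S\in B^n(())$. Hence
$\Omega_H=\bigcup_nB^n(())\in\cI$, a contradiction. This completes the proof of
Theorem~\ref{thm:main}.\qed

\subsection{Sharpness}\label{sec:sharp}
\paragraph{Thresholds.}
Let the domain be an ordinal $\theta$. For $\alpha<\theta$ and $P\subseteq\theta$,
put
\[
 h_\alpha(\xi)=\mathbf1\{\xi<\alpha\},\qquad T_P=\{h_\alpha:\alpha\in P\}.
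\]
An input $x$ divides $P$ into the initial part $\{\alpha\in P:\alpha\le x\}$ and the
remaining final part, and these give the two sides of $T_P$. As in
\citet[Proposition~4.3]{lu2026}, every $T_P$ is consistent. Indeed, predict $0$
exactly at or above an input already labeled $0$. The inputs of the mistakes then
form a decreasing sequence of ordinals.

\begin{lemma}[Dimension of thresholds]\label{lem:thresholds}
For $k,n<\omega$, let $\theta_{k,n}=\omega_1^k\cdot2^n$. Writing $\otp$ for order
type,
\[
 \otp(P)\le\theta_{k,n}\ \Longrightarrow\ T_P\in\cJ_{\omega\cdot k+n+1},
 \qquad
 \otp(P)\ge\theta_{k,n}\ \Longrightarrow\ T_P\notin\cJ_{\omega\cdot k+n}.
\]
In particular, $\otp(P)=\theta_{k,n}$ implies $\sdim(T_P)=\omega\cdot k+n$.
\end{lemma}
\begin{proof}
We use the classical fact that, if a set of type $\omega_1^k$ is the union of
countably many subsets, one of them has type $\omega_1^k$. This is clear for $k=0$.
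A set of type $\omega_1^{k+1}$ consists of $\omega_1$ consecutive blocks of type
$\omega_1^k$. By induction some subset has full type in each block, and one subset
does so in uncountably many blocks.

We prove both implications by induction on $\omega\cdot k+n$. They are immediate
for $\theta_{0,0}=1$.

Consider $\theta_{k,n+1}=\theta_{k,n}+\theta_{k,n}$. If $P$ has at most this type,
every input leaves a part of type at most $\theta_{k,n}$, giving the first
implication. If $P$ has at least this type, it contains sets $P_0$ and $P_1$ of type
$\theta_{k,n}$ with $P_0$ entirely below $P_1$. Take $x=\max P_0$ if $k=0$, and
$x=\min P_1$ if $k>0$. Deleting the least element does not change an infinite order
type, so both parts have type at least $\theta_{k,n}$. This gives the second
implication.

Consider $\theta_{k+1,0}=\omega_1^{k+1}$. If $P$ has at most this type, then at each
input either the final part is empty or the initial part has type less than
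$\omega_1^{k+1}$. In the latter case the initial part is a countable union of sets
of type at most $\omega_1^k$. In both cases one side lies in
$\cJ_{\omega\cdot(k+1)}$, giving the first implication. If
$T_P\in\cJ_{\omega\cdot(k+1)}$, then by induction $P$ is a countable union of sets,
each of type less than some $\theta_{k,m}<\omega_1^{k+1}$. The fact above gives
$\otp(P)<\omega_1^{k+1}$, which is the second implication.
\end{proof}

The ordinal $\theta=\omega_1^\omega$ has cardinality $\aleph_1$, and its subsets
realize every dimension below $\omega^2$. Hence $\sdim(T_\theta)\ge\omega^2$, and
Theorem~\ref{thm:main} gives equality. This proves part~1 of
Theorem~\ref{thm:sharp}.

Next take $\theta=\omega_2\cdot2$. If $|P|=\aleph_2$, every countable cover of $P$
by subsets has a member of size $\aleph_2$, so $T_P\notin\cJ_{\omega^2}$ by
Lemma~\ref{lem:thresholds}. Both parts of $\theta$ at the input $\omega_2$ have size
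$\aleph_2$. Thus $T_\theta\notin\cJ_{\omega^2+1}=\cL_{\omega^2+1}$, that is,
$M(T_\theta)>\omega^2$. Extending all hypotheses by $0$ to a larger domain preserves
both consistency and this inequality. This proves part~2.

\paragraph{A consistent class of dimension $\infty$.}
The last example adapts the proof, due to Jech and Prikry, that the ideal of
countable subsets of $\omega_1$ is not precipitous
\citep[see][Chapter~22]{jech2003}. For uncountable $a\subseteq\omega_1$ and
$\alpha\in a$, let $o_a(\alpha)=\otp(a\cap\alpha)$ be the position of $\alpha$ in
$a$. Call an uncountable $a'\subseteq a$ \emph{thin in $a$} if
$o_{a'}(\alpha)<o_a(\alpha)$ for all $\alpha\in a'$. Every uncountable
$D\subseteq a$ contains such a set: keep the elements in successor positions of $D$,
so that position $\nu+1$ becomes position $\nu$.

Build a tree of height $\omega$ with root $\omega_1$. The children of a node $a$ form
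a maximal family of sets thin in $a$ with pairwise countable intersections.
Incomparable nodes then have countable intersection. Let $X$ be the set of nodes, so
that $|X|\le2^{\aleph_1}$, and put
\[
 u_\alpha(a)=\mathbf1\{\alpha\in a\},\qquad H=\{u_\alpha:\alpha<\omega_1\}.
\]

Against a target $u_\alpha$, the following learner maintains a node $a$ containing
$\alpha$, starting at the root. It predicts $1$ exactly on $a$ and its ancestors.
These predictions are correct, so a mistake at $x$ shows that $\alpha\in x$. If $x$
is a descendant of $a$, the learner replaces $a$ by $x$, which lowers $o_a(\alpha)$.
Otherwise $a\cap x$ is countable, and it switches to a learner witnessing
$\{u_\beta:\beta\in a\cap x\}\in\cL_\omega$. A counter is given by
$\omega+o_a(\alpha)$ before the switch and by a finite counter afterwards. Therefore
$M(H)\le\omega_1$.

Let $\cI$ consist of the $G\subseteq H$ for which $D_G=\{\alpha:u_\alpha\in G\}$ is
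countable. We check \eqref{eq:split}. Suppose that $D=D_G$ is uncountable and that,
for each node $x$, one of $D\cap x$ and $D\setminus x$ is countable. We construct a
branch $(a_n)_{n<\omega}$ with every $D\setminus a_n$ countable, starting at the
root. Given $a_n$, the set $D\cap a_n$ contains a set thin in $a_n$. By maximality,
some child $a_{n+1}$ of $a_n$ has uncountable intersection with $D$, so
$D\setminus a_{n+1}$ is countable. Some $\alpha\in D$ now belongs to every $a_n$, and
the ordinals $o_{a_n}(\alpha)$ strictly decrease. This is impossible.

Thus $\cI$ is a splitting ideal, and $\sdim(H)=\infty$ by Lemma~\ref{lem:duality}.
By part~1 of Theorem~\ref{thm:main}, $M(H)$ is not countable, so it equals
$\omega_1$. This completes the proof of Theorem~\ref{thm:sharp}.\qed

\section{Discussion}\label{sec:discussion}
\subsection{Technical interpretation}
The learner that \citet{lu2026} derives from an order sees a history only through
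its trace. Every consistent class has a learner of this form, but the restriction
can turn the smallest infinite mistake bound into an uncountable one.

\begin{proposition}[The cost of using only traces]\label{prop:traces}
The class $H=T_{\omega_1}$ on $X=\omega_1$ has $M(H)=\omega$. If $A$ is consistent
for $H$ and $f_\tau$ depends only on $\tr(\tau)$, then $\rho_A(h)\ge\omega_1$ for
some $h\in H$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{lem:thresholds} and
Theorem~\ref{thm:main}. For each $\alpha$, apply Lemma~\ref{lem:counter}(b) to
$h_\alpha$ and $Y=X$, obtaining a history $\tau_\alpha$ with trace $r_\alpha$. An
$h_\alpha$-history $\eta$ whose trace contains $r_\alpha$ has the same trace as
$\tau_\alpha{}^\frown\eta$, so $f_\eta=h_\alpha$.

For limit $\alpha>0$, the finitely many inputs labeled $1$ in $r_\alpha$ are bounded
below $\alpha$. By Fodor's lemma there are $\beta<\omega_1$ and an increasing
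sequence $(\alpha_i)_{i<\omega_1}$ above $\beta$ such that, in every $r_{\alpha_i}$,
all inputs labeled $1$ are below $\beta$. It follows that
$r_{\alpha_i}\subseteq h_\beta$. Call a history $\eta$ \emph{$i$-ready} if
\[
 r_{\alpha_i}\subseteq\tr(\eta)\subseteq h_\beta\cap h_{\alpha_i}.
\]
Let $\eta$ be $j$-ready and $i<j$. Then $f_\eta=h_{\alpha_j}$ errs on
$(\alpha_i,0)$. Appending this example and then $\tau_{\alpha_i}$ gives an $i$-ready
history, because $h_\beta\cap h_{\alpha_j}\subseteq h_{\alpha_i}$. By induction on
$j$, any counter for $A$ and $h_\beta$ has value at least $j$ on $j$-ready histories.
Since $\tau_{\alpha_j}$ is $j$-ready for every $j<\omega_1$, its initial value is at
least $\omega_1$.
\end{proof}

One might hope to replace the collapse in Theorem~\ref{thm:main} by a test on
subdomains. Write $H|_Y=\{h|_Y:h\in H\}$, and consider the assertion that, for all
$X$ and all $H\subseteq2^X$,
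\begin{equation}\label{eq:local}
 H\text{ is consistent}\iff
 \sdim(H|_Y)\le\omega^2\text{ for all $Y\subseteq X$ with }0<|Y|\le\aleph_1.
\end{equation}
Relative to a large cardinal, this assertion is independent of ZFC.

\begin{proposition}[Testing on small subdomains]\label{prop:local}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\kappa$ is strongly compact, the L\'evy collapse
$\Col(\omega_1,{<}\kappa)$ forces \eqref{eq:local} for all $X$ and $H$.
\item Suppose that $Z\subseteq\{\delta<\omega_2:\operatorname{cf}\delta=\omega\}$ is
stationary, and that $Z\cap\gamma$ is nonstationary in every $\gamma<\omega_2$ of
cofinality $\omega_1$. Then \eqref{eq:local} fails for a class on $\omega_2$.
\end{enumerate}
\end{proposition}

By a theorem of \citet{jensen1972}, a set $Z$ as in (b) exists if $V=L$.

\begin{proof}
By Theorem~\ref{thm:main}, the right side of \eqref{eq:local} says that all these
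restrictions are consistent. The forward implication therefore always holds.

(a) Let $U$ be generic for the collapse. In $V[U]$, suppose that $H$ satisfies the
right side. We may assume that $X$ is a cardinal $\lambda\ge\kappa=\aleph_2^{V[U]}$.
In $V$, let $j:V\to N$ be the ultrapower embedding given by a fine $\kappa$-complete
ultrafilter on $[\lambda]^{<\kappa}$. Its critical point is $\kappa$, and $N$ is
transitive and closed under countable sequences. The identity function represents a
set $Y\in N$ with $j[\lambda]\subseteq Y\subseteq j(\lambda)$ and $|Y|^N<j(\kappa)$.

The forcing $j(\Col(\omega_1,{<}\kappa))$ is the product of
$\Col(\omega_1,{<}\kappa)$ and the collapse on the coordinates in
$[\kappa,j(\kappa))$. The second factor is countably closed in $V[U]$. If $K$ is
generic for it over $V[U]$, then $j$ lifts to an elementary embedding of $V[U]$ into
$N[U][K]$. There $|Y|\le\aleph_1$, so by elementarity $j(H)|_Y$ has a learner with a
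counter for each target. For $h\in H$ we have $j(h)(j(x))=h(x)$. Applying $j$ to the
inputs thus gives a learner and counters for $H$ in $V[U][K]$. By
Lemma~\ref{lem:invariance}, $H$ is consistent in $V[U]$.

(b) For $\delta\in Z$ choose a cofinal set $\ell_\delta\subseteq\delta$ of type
$\omega$, and let $H$ consist of the indicators of these sets. Suppose $H$ is
consistent. By Lemma~\ref{lem:counter}(b), for each $\delta\in Z$ some history with
inputs below $\delta$ has a predictor that agrees with $\mathbf1_{\ell_\delta}$ on
$\delta$. By Fodor's lemma, $\aleph_2$ many $\delta$ share a bound below $\omega_2$
on these inputs. Hence the same history serves two ordinals $\delta<\delta'$. Then
the infinite set $\ell_\delta$ equals the finite set $\ell_{\delta'}\cap\delta$, a
contradiction.

We recall why, for each $\gamma<\omega_2$, the sets $\ell_\delta$ with
$\delta\le\gamma$ have pairwise disjoint cofinite subsets $t_\delta$. Use induction
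on $\gamma$; only limit steps need an argument. Choose a closed unbounded subset of
$\gamma$ that contains $0$ and avoids $Z$. For consecutive members $\xi<\xi'$, apply
the induction hypothesis at $\xi'$ to the $\delta\in Z$ between them, and remove
from their sets the finitely many points at most $\xi$. If $\gamma\in Z$, put
$t_\gamma=\ell_\gamma$ and remove from every other set its finite intersection with
$\ell_\gamma$.

Every member of $H|_\gamma$ is thus the indicator of a finite set together with at
most one $t_\delta$. Let $\Phi(p)$ consist of the indicators of $p^+$ and of the sets
$p^+\cup t_\delta$ with $t_\delta\cap p^+\ne\varnothing$, where $p^+$ is the set of
inputs labeled $1$ in $p$. A countable sample is coded by keeping its positive
examples in the finite set and, if it has any, one positive example in $t_\delta$.
By Lemma~\ref{lem:codes}, $H|_\gamma$ is consistent. Every subset of $\omega_2$ of
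size at most $\aleph_1$ lies in such a $\gamma$.
\end{proof}

We do not know whether ZFC alone gives a consistent class of dimension $\infty$ on
$\aleph_2$ inputs. Theorem~\ref{thm:sharp} gives one when $2^{\aleph_1}=\aleph_2$.

\subsection{Connections to earlier work}
\paragraph{Mistake bounds.}
For finite $\gamma$, the identity $\cJ_\gamma=\cL_\gamma$ is the theorem of
\citet{littlestone1988}, and \eqref{eq:successor} is his argument. For
$\gamma=\omega$ it is \citet[Theorem~9]{lu2024}. Lemma~\ref{lem:union} extends the
combination of learners in that theorem to ordinal bounds. Taking plain unions of
the families at limit stages would give the ordinal Littlestone dimension of
\citet{bousquet2021}.

Ordinal counters for mind changes are due to \citet{freivalds1993}, and
\citet{luo2006} related them to Cantor--Bendixson rank. In those works the learner
holds the counter. Ours may depend on the target, which is why countable unions
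enter the recursion.

\paragraph{Obstructions.}
\citet[Section~5]{lu2024} showed that a consistent class has no Littlestone tree
with uncountably many realized branches. His proof repeatedly splits an uncountable
set of branches into two uncountable parts. Splitting ideals keep this property and
allow other notions of a large set. Theorem~\ref{thm:main} shows that the resulting
obstructions account for every inconsistent class.

\paragraph{Linear orders and reflection.}
The closest precedent for Proposition~\ref{prop:gap} is a theorem of
\citet{ishiu2009}, restated in \citet[Theorem~2.7]{lamei2017}. It says that a linear
order is a countable union of scattered orders exactly when a closed unbounded
family of countable sets of cuts captures all of its points. The approximations
$h^i$ adapt their notion of capturing from cuts to arbitrary hypotheses. For
thresholds on an ordinal $\theta<\omega_2$, Proposition~\ref{prop:gap} and
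Lemma~\ref{lem:thresholds} cover $\theta$ by countably many sets of type less than
$\omega_1^\omega$. That special case is the paradox of \citet{milner1965} at
$\omega_1$. The method of Lemma~\ref{lem:invariance} and
Proposition~\ref{prop:local}(a) is that of game reflection \citep{koenig2004}, and
Proposition~\ref{prop:local}(b) uses the standard ladder system on a nonreflecting
stationary set.

\subsection{Implications for inductive reasoning}
A counter starting at $\omega\cdot k+n$ can be read as a finite allowance of errors
that is renewed at most $k$ times. The size of each new allowance may depend on the
observations, but $k$ does not. On at most $\aleph_1$ inputs, eventual correctness
can therefore always be achieved with a number of renewals bounded in terms of the
true hypothesis alone. The hypothesis-wise guarantee of \citet{lu2024} is the case
$k=0$.

These allowances depend on the target, so the learner need not know when one has
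been renewed or when its errors have ended. They describe the performance of a
method to someone who knows the truth. By that standard, reliable methods differ
greatly: Proposition~\ref{prop:traces} shows that a method which remembers only
what it has observed can fall far behind one which also remembers how its inquiry
proceeded.

\end{document}
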